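\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}

\title{\LARGE \bf
Memoryless Safety Critical Control among Uncontrollable Agents Using Only the Barrier Value: An Integral Test and a Dimension Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper asks when the measured value of a control barrier function (CBF) is by itself enough to keep a multi-agent system safe among uncontrollable agents. The controllers are memoryless and time-invariant: each agent applies a fixed function of the exact value of one common CBF. The dynamics are control-affine, each input set is a polytope or a Euclidean ball, and the robust CBF inequality holds within the input bounds, possibly with no margin. We prove that a controller with a prescribed gain profile that is safe for all such systems exists if and only if an explicit integral diverges. The integral involves the comparison function of the CBF, the gain, and the number of curved directions of the input set. With three or more curved directions it never diverges. We then consider a single integrator in $\mathbb{R}^n$, $n\ge2$, that must avoid or follow an equally fast one using only their distance. A safe controller of the above form exists if and only if $n\le3$. A nonincreasing gain bound $K(h)\ge1$ is attainable exactly when $\int_0^1K=\infty$ for $n=2$, and exactly when $\int_0^1\ln K=\infty$ for $n=3$.
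\end{abstract}

\section{INTRODUCTION}
Control barrier functions (CBFs) turn a safety requirement $h(x)\ge0$ into an inequality on the input, which is usually enforced by a quadratic program \cite{Ames2017}. In a multi-agent system (MAS), this inequality involves states that a single agent does not measure. It may also involve \textit{uncontrollable agents}, whose inputs are neither known nor assignable.

Peng et al.\ \cite{Peng2026} address both difficulties with a reconstructed CBF. Their Assumption 4 gives every controllable agent the current \textit{value} of the coupled CBF, and they motivate it by range sensing. On top of this measurement they build a distributed observer, two adaptive laws and a time-varying performance bound. In their simulation, one robot follows an uncontrollable robot that has the same speed limits. This raises a question: if the value of $h$ is available, when is anything else needed? In particular, can a fixed function of the range hold off an equally fast agent?

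Several methods enforce safety with little knowledge of the model, but they use more than the value of $h$. The funnel-based design in \cite{Lanza2025} feeds back the output vector and needs a sign-definite input gain. The learning-based filters in \cite{Capone2025,Mesbah2026} measure the state, store data and impose a strict barrier inequality. Safe extremum seeking \cite{Williams2025} uses only the values of the cost and the barrier, but it is dynamic and allows a small violation.

The closest controllers make the input an oscillating function of a scalar measurement. This idea appears in sliding mode optimization \cite{Drakunov1995}, in bounded extremum seeking \cite{Scheinker2014} and in funnel control with unknown control direction \cite{Berger2023}. It is related to the dense search of \cite{Martensson1985}. Matveev et al.\ \cite{Matveev2015} use it to approach and escort a planar target from range measurements, with a clock and a robot that is strictly faster than the target. We borrow the idea. Under a strict margin it gives safety for a simple reason, in every dimension (Remark \ref{re:strict}). However, the standard CBF inequality provides no margin, and none exists between equally fast agents. To our knowledge, the existence of a memoryless time-invariant controller in this case has not been characterized.

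\textbf{Contributions:} We study controllers $u_i=\kappa_i(h)$, which use no communication, memory or clock.
\begin{itemize}
\item For products of polytopes and Euclidean balls, Theorem \ref{the:1} gives a necessary and sufficient integral test for one such controller, with prescribed gain, to be safe for all systems satisfying a given robust CBF inequality. When the test fails, there is a single system for which no such controller is safe, even if the model is known. For instance, a linear comparison function is admissible for box inputs but not for a disc. When $h$ can be kept nondecreasing, two agents with disc inputs always succeed, whereas three may fail.
\item For range-only avoidance and following between equally fast single integrators in $\mathbb{R}^n$, Theorem \ref{the:2} shows that a safe controller exists for $n=2,3$ and determines exactly which monotone gain bounds are attainable. For $n\ge4$, every Borel controller is defeated by pure pursuit or pure flight from some initial bearing, within an explicit time.
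\end{itemize}
The negative results concern memoryless time-invariant controllers only. They do not apply to dynamic schemes such as that of \cite{Peng2026}.

Section \ref{sec:2} formulates the problem. Section \ref{sec:3} proves the integral test, Section \ref{sec:4} solves the range-only problem, and Section \ref{sec:5} concludes.

\textbf{Notation}: $\|\cdot\|$ is the Euclidean norm, $|I|$ is the length of an interval, and $I_j:=[2^{-j-1},2^{-j}]$. For a unit vector $\theta$, $\Pi_\theta$ is the orthogonal projection onto $\theta^\perp$. Probability and expectation are denoted by $\Pr$ and $\E$. The letters $c$ and $C$ denote positive constants that may change between occurrences and never depend on $j$.

\section{PRELIMINARIES AND PROBLEM STATEMENT}
\label{sec:2}

\subsection{Input Sets}
The input $u_i$ of the controllable agent $i\in\{1,\dots,N\}$ lies in $U_i\subset\mathbb{R}^{m_i}$. Each $U_i$ is either a convex polytope with more than one point, or the closed unit ball with $m_i\ge2$. Let $U=\prod_iU_i\subset\mathbb{R}^m$, and split $u=(u^P,u^B)$ into its polytope and ball components. Let $\mathcal{P}$ be the product of the polytopes and $S$ the product of the unit spheres bounding the balls. An empty product is a point. The \textit{curved dimension} of $U$ is
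\begin{equation}
k:=\dim S=\sum_{i:\,U_i\text{ is a ball}}(m_i-1).
\end{equation}
For $p\in\mathbb{R}^m$ and $u\in U$, define
\begin{equation}
\phi(p,u):=\max_{v\in U}p^Tv-p^Tu\ge0 .
\end{equation}
This function is additive over the agents, and it is positively homogeneous and Lipschitz in $p$, uniformly in $u$. Moreover,
\begin{equation}
\label{eq:quad}
\phi((0,\theta),u)\ge\tfrac12\|\theta-u^B\|^2,\qquad\theta\in S .
\end{equation}

For $\eta>0$, set
\begin{gather}
G_0(\eta)=\eta^{-1},\qquad G_1(\eta)=\eta^{-1/2},\notag\\
G_2(\eta)=\ln(2+\eta^{-1}),\qquad G_k(\eta)=1\ \ (k\ge3),
\end{gather}
and let $G_k(0)$ be the limit as $\eta\to0$. Each $G_k$ is nonincreasing, and $G_k(\eta/b)\le bG_k(\eta)$ for $b\ge1$. Finally, let
\begin{equation}
\beta=\begin{cases}
1/2,&k=0,\\
2/3,&k=1\text{ and some $U_i$ is a polytope},\\
1,&\text{otherwise}.
\end{cases}
\end{equation}
Thus $\beta=1$ means that $U$ is a single disc or $k\ge2$. Note that
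\begin{equation}
\label{eq:beta}
G_k(b^{-\beta})=b^{1-\beta}\quad\text{for } b>0,\text{ if }\beta<1 .
\end{equation}

\subsection{System Dynamics and Control Barrier Functions}
The stacked state $x$ of all agents obeys
\begin{equation}
\label{eq:sys}
\dot x=f(x,d)+g(x)u,\qquad u\in U,\quad d\in D,
\end{equation}
where $D$ is compact and the measurable signal $d$ collects the inputs of the uncontrollable agents. The dynamics may be coupled. Solutions are understood in the sense of Carath\'eodory. The safe set is $\mathcal{C}=\{x: h(x)\ge0\}$.

Fix a continuous nondecreasing $\alpha:[0,\infty)\to[0,\infty)$ with $\alpha(0)=0$. The choice $\alpha\equiv0$ is allowed. The robust CBF inequality with comparison function $\alpha$ is
\begin{equation}
\label{eq:cbf}
\max_{u\in U}\min_{d\in D}\nabla h(x)^T\big(f(x,d)+g(x)u\big)\ge-\alpha(h(x)).
\end{equation}
An input that achieves $\dot h\ge-\alpha(h)$ keeps $h$ positive under Osgood's condition $\int_0^1\dd s/\alpha(s)=\infty$; see \cite{Konda2019} for such comparison conditions. Computing that input generally requires the state.

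\subsection{Problem Statement}
\begin{definition}
A \textit{value feedback} is a Borel map $\kappa:(0,\infty)\to U$, applied as $u_i=\kappa_i(h(x))$. It is \textit{safe} for (\ref{eq:sys}) if, for every signal $d$, no closed-loop solution with $h(x(0))>0$ reaches $h=0$ in finite time. Given a nonincreasing $K:(0,1]\to[1,\infty)$, the feedback has \textit{gain $K$} if it is locally Lipschitz and $\|\kappa'(s)\|\le K(s)$ for almost all $s\in(0,1]$.
\end{definition}

The objective is to determine the triples $(U,\alpha,K)$ for which safe value feedback is available for all systems satisfying the following assumptions.

\begin{assumption}
\label{ass:1}
The function $f$ is continuous, $g$ is locally Lipschitz, and both grow at most linearly in $x$.
\end{assumption}
\begin{assumption}
\label{ass:2}
The function $h$ is continuous. On some open neighborhood of $\{h=0\}$, it has a locally Lipschitz gradient and satisfies (\ref{eq:cbf}) wherever $h>0$.
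\end{assumption}

\begin{remark}
Since $U$ is a product, a value feedback is fully distributed once the agents have agreed on $\kappa$. Its safety depends only on its values near $0$. Hence, for any $\varepsilon>0$, the agents may apply arbitrary nominal inputs in $U$ while $h>\varepsilon$.
\end{remark}

\begin{remark}
\label{re:strict}
Suppose that the left side of (\ref{eq:cbf}) is positive on $\{h=0\}$. Then every continuous $\kappa$ that maps each interval $(0,\varepsilon)$ onto a dense subset of $U$ is safe. Indeed, near a putative hitting point, all inputs in some relatively open subset of $U$ give $\dot h>0$. The value of $h$ cannot descend through a level at which $\kappa$ lies in that subset. All obstructions below therefore come from the absence of a margin.
\end{remark}

The next two lemmas show how $G_k$ enters the problem.

\begin{lemma}
\label{lem:1}
Let $\ell\ge0$ be a random variable with $\Pr(\ell\le b)\le Ab^k$ for all $b>0$. Then
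\begin{equation}
\E\big[(\eta+\ell^2)^{-1}\big]\le CG_k(\eta),\qquad\eta>0,
\end{equation}
where $C$ depends only on $A$ and $k$. This applies to $\ell=\|\theta-v\|$ with $\theta$ uniform on $S$, uniformly in the vector $v$.
\end{lemma}
\begin{proof}
The case $k=0$ is trivial. In general, the expectation equals $\int_0^\infty2b(\eta+b^2)^{-2}\Pr(\ell\le b)\,\dd b$. For $k=1$, rescaling $b$ by $\sqrt\eta$ gives the bound. For $k\ge2$, the part with $b\ge1$ is at most $1$. The remaining part is at most $A\ln(1+1/\eta)$ if $k=2$, and at most $2A$ if $k\ge3$. The last claim holds because $S$ is a compact $k$-dimensional submanifold.
\end{proof}

\begin{lemma}
\label{lem:2}
Let $k\le2$. There exist $u_0\in U$ and $c_0,C_0>0$ with the following property. For every integer $M\ge1$, there is a $C_0M$-Lipschitz loop $\gamma_M:[0,1]\to U$ based at $u_0$ such that
\begin{equation}
\label{eq:loop}
\int_0^1\frac{\dd s}{\eta+\phi(p,\gamma_M(s))}\ge c_0G_k(\eta+\epsilon_M)
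\end{equation}
for $\|p\|\le1$ and $0<\eta\le1$. Here $\epsilon_M=0$ if $k\le1$, and $\epsilon_M=M^{-2}$ if $k=2$. For a single disc one can take $\gamma_M(s)=(\cos2\pi s,\sin2\pi s)$.
\end{lemma}
\begin{proof}
Let $Y:[0,1]^k\to S$ be the Lipschitz surjection given by angular coordinates. For each $p$, the function $p^Tu$ is maximized at some $(v,Y(a^*))$, where $v$ is a vertex of $\mathcal{P}$. For this vertex, summing over the balls gives
\begin{align*}
\phi(p,(v,Y(a)))&=\tfrac12\textstyle\sum_i\|p_i\|\,\|Y_i(a)-Y_i(a^*)\|^2\\
&\le C\|a-a^*\|^2 .
\end{align*}
For every vertex $v$, take the constant arc $v$ if $k=0$, the arc $s\mapsto(v,Y(s))$ if $k=1$, and the $M$ arcs $s\mapsto(v,Y(s,l/M))$, $l=1,\dots,M$, if $k=2$. Join these arcs into a loop based at $u_0$, using segments where necessary, and give all pieces equal parameter length. This loop is $C_0M$-Lipschitz.

For $k=0$, the integral in (\ref{eq:loop}) is at least $c/\eta$. For $k=1,2$, it is at least
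\[
c\int_{[0,1]^k}\frac{\dd a}{\eta+\epsilon_M+\|a-a^*\|^2},
\]
where for $k=2$ each line $a_2=l/M$ is compared with the strip of width $1/M$ below it. The domain contains an interval of length $1/2$ ending at $a^*$ if $k=1$, and a quarter disc of radius $1/2$ centered at $a^*$ if $k=2$. Integrating over that set gives (\ref{eq:loop}).
\end{proof}

\section{MAIN RESULTS}
\label{sec:3}
We show that the problem is decided by the condition
\begin{equation}
\label{eq:test}
\int_0^1G_k\big(\alpha(s)+K(s)^{-\beta}\big)\,\dd s=\infty .
\end{equation}
The integrand is nonincreasing in $s$, and (\ref{eq:test}) forces $k\le2$.

\subsection{Design of the Sweeping Controller}
Let $k\le2$. For $j\ge0$, set
\[
\alpha_j=\alpha(2^{-j}),\quad K_j=K(2^{-j}),\quad\eta_j=\alpha_j+K_j^{-\beta}.
\]
Take $M_j=1$ if $k\le1$ and $M_j=\lceil K_j^{1/4}\rceil$ if $k=2$, and let
\begin{equation}
\label{eq:design}
\delta_j=C_0M_j/K_j,\qquad N_j=\lfloor|I_j|/\delta_j\rfloor .
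\end{equation}
Place $N_j$ adjacent intervals of length $\delta_j$, called \textit{sweeps}, in $I_j$. On each of them, let $\kappa$ be an affinely reparametrized copy of $\gamma_{M_j}$, using the circular loop if $U$ is a single disc. Elsewhere, let $\kappa=u_0$. Since $K_j\le K(s)$ on $I_j$, this feedback has gain $K$. It depends only on $U$ and $K$.

\begin{proposition}
\label{pro:1}
If (\ref{eq:test}) holds, this feedback is safe for every system satisfying Assumptions \ref{ass:1} and \ref{ass:2}.
\end{proposition}
\begin{proof}
Suppose that a solution first reaches $h=0$ at a finite time $T$. Restrict it to a final time interval on which it stays in the neighborhood of Assumption \ref{ass:2}. There $p(t):=g(x(t))^T\nabla h(x(t))$ is Lipschitz, and (\ref{eq:cbf}) gives
\begin{equation}
\label{eq:scalar}
-\dot h\le\alpha(h)+\phi(p(t),\kappa(h)).
\end{equation}
Choose $L\ge1$ that bounds $\|p\|$, $\|\dot p\|$ and the Lipschitz constants of $t\mapsto\phi(p(t),u)$ for all $u\in U$.

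Fix a sweep in $I_j$, with $j$ large. Let $t_0+\tau$ be the first time at which $h$ equals its lower end, and let $t_0$ be the last earlier time at which $h$ equals its upper end. The intervals $(t_0,t_0+\tau)$ of different sweeps are disjoint. They approach $T$ as $j\to\infty$, so we may assume $\alpha_j+\tau\le1$. We claim that
\begin{equation}
\label{eq:claim}
\tau\ge c\,\delta_jG_k(\eta_j).
\end{equation}
On $[t_0,t_0+\tau]$, (\ref{eq:scalar}) implies
\[
-\dot h\le L\big[\alpha_j+\tau+\phi(p(t_0)/L,\kappa(h))\big].
\]
Dividing by the bracket, integrating, and using Lemma \ref{lem:2} yields
\begin{equation}
\label{eq:tau}
L\tau\ge c_0\delta_jG_k(\alpha_j+\tau+\epsilon_{M_j}).
\end{equation}

\textit{Case 1: $\beta<1$.} If $\tau\le K_j^{-\beta}$, then (\ref{eq:tau}) gives (\ref{eq:claim}). Otherwise, by (\ref{eq:beta}), $\tau>K_j^{-1}G_k(K_j^{-\beta})\ge\delta_jG_k(\eta_j)/C_0$.

\textit{Case 2: $k=2$.} If $\tau\le K_j^{-1/2}$, the argument of $G_2$ in (\ref{eq:tau}) is at most $3\sqrt{\eta_j}$, and $G_2(3\sqrt{\eta_j})\ge G_2(\eta_j)/6$. Otherwise,
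\[
\delta_jG_2(\eta_j)\le2C_0K_j^{-3/4}\ln(2+K_j)\le CK_j^{-1/2}\le C\tau .
\]

\textit{Case 3: $U$ is a single disc.} Here (\ref{eq:tau}) has to be refined. Write $p(t_0)=\|p(t_0)\|\theta_0$ with $\|\theta_0\|=1$, and set $e=L\tau$ and $b=\|p(t_0)\|+e\le2L$. During the crossing, $\|p\|\le b$. If $p\ne0$, then
\[
\Big\|\frac{p}{\|p\|}-\theta_0\Big\|\le\frac{2e}{\max\{\|p(t_0)\|,e\}}\le\frac{4e}{b}.
\]
For a unit vector $u$ we have $\phi(p,u)=\frac12\|p\|\,\|u-p/\|p\|\|^2$, and $\phi(0,u)=0$. Hence (\ref{eq:scalar}) gives
\begin{equation}
\label{eq:disc}
-\dot h\le\alpha_j+16e^2/b+b\|\kappa(h)-\theta_0\|^2 .
\end{equation}
Let $\psi=\max\{\sqrt{\alpha_j},e/b\}\le1$. The levels of the sweep at which $\|\kappa-\theta_0\|\le\psi$ have measure at least $\delta_j\psi/\pi$. At these levels, the right side of (\ref{eq:disc}) is at most $\psi[(1+b)\sqrt{\alpha_j}+17e]$. Dividing (\ref{eq:disc}) by its right side and integrating gives
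\[
\tau\ge c\,\delta_j/(\sqrt{\alpha_j}+\tau).
\]
This implies (\ref{eq:claim}) if $\tau\le K_j^{-1/2}$. Otherwise, $\tau>K_j^{-1/2}\ge\delta_jG_1(\eta_j)/C_0$. The claim is proved.

If $N_j\ge1$, then $N_j\delta_j\ge|I_j|/2$, so the sweeps in $I_j$ take a total time of at least $c|I_j|G_k(\eta_j)$. If $N_j=0$, then (\ref{eq:design}) gives $K_j\le C2^j$ for $k\le1$ and $K_j\le C2^{4j/3}$ for $k=2$. In both cases, $|I_j|G_k(\eta_j)\le C2^{-j/2}$. Since $T$ is finite, we obtain $\sum_j|I_j|G_k(\eta_j)<\infty$. The integrand of (\ref{eq:test}) is at most $G_k(\eta_j)$ on $I_{j-1}$, so this contradicts (\ref{eq:test}).
\end{proof}

\subsection{A Worst-Case Uncontrollable Agent}
Consider the system with state $(y,p)\in\mathbb{R}\times\mathbb{R}^m$,
\begin{equation}
\label{eq:hard}
\dot y=-\alpha(\min\{|y|,1\})-\phi(p,u),\quad\dot p=d,\quad\|d\|\le1,
\end{equation}
and $h=y$. Because $\phi$ is affine in $u$ and its minimum over $U$ is zero, this system satisfies Assumptions \ref{ass:1} and \ref{ass:2}. It depends only on $U$ and $\alpha$.

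\begin{proposition}
\label{pro:2}
If (\ref{eq:test}) fails, then no value feedback with gain $K$ is safe for (\ref{eq:hard}).
\end{proposition}
\begin{proof}
Let $\kappa$ have gain $K$. For $j\ge1$, set
\begin{equation}
\label{eq:Kbar}
\bar K_j=\max\{K(2^{-j-1}),2^{j+1}\},
\end{equation}
$\bar\alpha_j=\alpha(2^{-j-1})$ and $\bar\eta_j=\bar\alpha_j+\bar K_j^{-\beta}$. On $I_j$ we have $\|\kappa'\|\le\bar K_j$ and $\alpha\ge\bar\alpha_j$. Also, $|I_j|\bar K_j\ge1$ and $\bar K_j\ge4$. Moreover,
\begin{equation}
\label{eq:sum}
\textstyle\sum_j|I_j|G_k(\bar\eta_j)<\infty .
\end{equation}
Indeed, if $\bar K_j=K(2^{-j-1})$, the $j$th term is at most twice the integral in (\ref{eq:test}) taken over $I_{j+1}$. Otherwise it is at most $C2^{-j/2}$.

Fix $\theta\in S$, and let $\ell(s)=\|\theta-\kappa^B(s)\|$. Start from $y=1/2$ and $p=(0,\theta)$. Since $y$ never increases, moving $p$ costs the uncontrollable agent only time. To \textit{wait on} an interval $J$ means to keep $d=0$ until $y\le\min J$. If initially $y\le\max J$, and $-\dot y\ge\nu(y)>0$ on $J$, this takes at most $\int_J\dd s/\nu(s)$.

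We show that $I_j$ can be crossed, beginning and ending with $p=(0,\theta)$, in time at most
\begin{equation}
\label{eq:Tj}
T_j(\theta):=C|I_j|G_k(\bar\eta_j)+C\int_{I_j}\frac{\dd s}{\bar\eta_j+\ell(s)^2},
\end{equation}
with $C$ independent of $\theta$. If $y$ reaches zero during any of the maneuvers, there is nothing more to prove.

\textit{Case 1: $\bar\alpha_j\ge\bar K_j^{-\beta}$.} Wait on $I_j$. By (\ref{eq:quad}), $-\dot y\ge(\bar\eta_j+\ell^2)/2$, which gives (\ref{eq:Tj}).

\textit{Case 2: $\bar\alpha_j<\bar K_j^{-\beta}$ and $\beta<1$.} Set $\rho=\bar K_j^{-\beta}\ge\bar\eta_j/2$. Choose a unit vector $v$, independent of $j$, along which $\mathcal{P}$ has width $\Delta>0$. Then
\[
\phi((v,0),u)+\phi((-v,0),u)=\Delta,\qquad u\in U .
\]
Cut $I_j$ into at most $C|I_j|\bar K_j$ cells of length at most $\Delta/(4\bar K_j)$. On each cell, one choice of sign gives $\phi((\pm v,0),\kappa(s))\ge\Delta/4$ throughout. For each cell, in descending order, move $p$ at unit speed to $(\pm\rho v,\theta)$, wait on the cell, and return. While waiting, $-\dot y\ge\rho\Delta/4+\ell^2/2$. By (\ref{eq:beta}), the total travel time is at most $C|I_j|\bar K_j\rho=C|I_j|G_k(\rho)$. This gives (\ref{eq:Tj}).

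\textit{Case 3: $\bar\alpha_j<\bar K_j^{-1}$ and $\beta=1$.} Set $\rho=\bar K_j^{-1/2}\le1/2$, so that $\bar\eta_j/2\le\rho^2\le|I_j|$. Cut $I_j$ into cells with lengths in $[\rho^3/2,\rho^3]$. On each cell, $\kappa$ varies by at most $\rho$.

If $\ell\ge\rho$ throughout a cell, wait on it. Then $-\dot y\ge(\rho^2+\ell^2)/4$.

Otherwise, $\ell\le2\rho$ throughout the cell. Since $k\ge1$, there is $\theta'\in S$ with $\|\theta'-\theta\|=3\rho$. Move $p$ to $(0,\theta')$, wait on the cell, and return. While waiting, $-\dot y\ge\rho^2/2$, so the maneuver takes at most $8\rho$. The integral of $(\rho^2+\ell^2)^{-1}$ over this cell is at least $\rho/10$. Summing over the cells gives (\ref{eq:Tj}).

Now take $\theta$ uniform on $S$. Lemma \ref{lem:1} and (\ref{eq:sum}) give $\E\sum_jT_j(\theta)<\infty$. Hence, for some $\theta$, the strategy brings $y$ to zero in finite time.
\end{proof}

\subsection{The Integral Test}
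\begin{theorem}
\label{the:1}
Let $U$, $\alpha$ and $K$ be as in Section \ref{sec:2}. The following statements are equivalent.

1) Condition (\ref{eq:test}) holds.

2) One value feedback with gain $K$ is safe for every system satisfying Assumptions \ref{ass:1} and \ref{ass:2}.

3) Every such system has a safe value feedback with gain $K$, which may depend on the system.
\end{theorem}
\begin{proof}
Proposition \ref{pro:1} shows that 1) implies 2), and 2) trivially implies 3). Applying 3) to (\ref{eq:hard}) gives 1) by Proposition \ref{pro:2}.
\end{proof}

\begin{corollary}
\label{cor:1}
If the feedback is only required to be locally Lipschitz, then 2) and 3) are each equivalent to
\begin{equation}
\label{eq:free}
\int_0^1G_k(\alpha(s))\,\dd s=\infty .
\end{equation}
In that case, the gain $K(s)=\mathrm{e}^{1/s}$ suffices.
\end{corollary}
\begin{proof}
Every locally Lipschitz feedback has some gain $K$, and (\ref{eq:test}) implies (\ref{eq:free}). Necessity thus follows from Proposition \ref{pro:2}.

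Conversely, (\ref{eq:free}) implies $k\le2$ and $\sum_jb_j=\infty$, where $b_j=|I_j|G_k(\alpha(2^{-j}))$. If one $b_j$ is infinite, so are all later ones. We have $G_k(a+b)\ge\frac12\min\{G_k(a),G_k(b)\}$ and $G_k(\mathrm{e}^{-\beta/s})\ge c/s$. For $K(s)=\mathrm{e}^{1/s}$, the integral in (\ref{eq:test}) is therefore at least $c\sum_j\min\{b_j,1\}=\infty$.
\end{proof}

\begin{table}[!htb]
\caption{Functions whose integral over $(0,1]$ must diverge}
\label{tab:1}
\centering
\begin{tabular}{l|c|c}
Input sets & Gain unrestricted & $\alpha\equiv0$\\ \hline
Polytopes only & $1/\alpha$ & $K^{1/2}$\\
A single disc & $\alpha^{-1/2}$ & $K^{1/2}$\\
One disc and polytopes & $\alpha^{-1/2}$ & $K^{1/3}$\\
$k=2$ & $\ln(2+1/\alpha)$ & $\ln K$\\
$k\ge3$ & impossible & impossible
\end{tabular}
\end{table}

\begin{remark}
Table \ref{tab:1} lists two special cases of the test. For polytopes, (\ref{eq:free}) is Osgood's condition. In particular, for box inputs and a common CBF satisfying (\ref{eq:cbf}) with linear $\alpha$, the gain $K(s)=s^{-2}$ suffices for any number of agents, and safety needs no observer. For $k=1$, the function $\alpha(s)=s^a$ is admissible exactly when $a\ge2$. For $k=2$, no power is admissible, but $\alpha(s)=\mathrm{e}^{-1/s}$ is. The threshold between $k=2$ and $k=3$ comes from the local integrability of $\|a\|^{-2}$ on $\mathbb{R}^k$, as in P\'olya's theorem on random walks \cite{Polya1921}.
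\end{remark}

\begin{remark}
Sufficiency in Corollary \ref{cor:1} persists if the balls are replaced by arbitrary nonempty compact convex subsets, with $k$ unchanged. We use the projection argument of \cite{Bronshtein1975}. Let $\pi_i$ be the nearest-point map onto $U_i$, let $\|p_i\|=1$, and let $u^*$ maximize $p_i^Tu$ over $U_i$. Choose $t\ge1$ and a unit vector $y^*$ with $2y^*=u^*+tp_i$. For $u=\pi_i(2y)$ we have $(2y-u)^T(u^*-u)\le0$, so
\begin{align*}
t\,p_i^T(u^*-u)&\le2(y^*-y)^T(u^*-u)-\|u^*-u\|^2\\
&\le\|y-y^*\|^2 .
\end{align*}
Thus Lemma \ref{lem:2} holds with $\pi_i(2Y_i)$ in place of $Y_i$. Cases 1 and 2 of Proposition \ref{pro:1} then apply, taking $\beta=2/3$ whenever $k=1$.
\end{remark}

\section{RANGE-ONLY AVOIDANCE AND FOLLOWING}
\label{sec:4}
System (\ref{eq:hard}) was constructed to be difficult. We now show that the dimension threshold also occurs for distance constraints like those of \cite{Peng2026}. Consider two agents in $\mathbb{R}^n$, $n\ge2$, with
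\begin{equation}
\label{eq:range}
\dot x_1=u,\quad\dot x_2=d,\qquad\|u\|\le1,\quad\|d\|\le1 .
\end{equation}
Let $r=\|x_1-x_2\|$ and $h=\varsigma(r-R)$, where $R>0$. The sign $\varsigma=1$ gives collision avoidance, and $\varsigma=-1$ gives following. With the bearing $\theta=\varsigma(x_1-x_2)/r$,
\begin{equation}
\label{eq:polar}
\dot h=\varsigma\dot r=\theta^T(u-d),\qquad\dot\theta=\varsigma\,\Pi_\theta(u-d)/r .
\end{equation}
The state feedback $u=\theta$ gives $\dot h\ge0$ in every dimension. Hence Assumptions \ref{ass:1} and \ref{ass:2} hold with $\alpha\equiv0$, and $k=n-1$. The input $d=\theta$ is pure pursuit for $\varsigma=1$ and pure flight for $\varsigma=-1$.

Given $h_0>0$, with $h_0<R$ if $\varsigma=-1$, let $J=[r_-,r_+]$ be the interval with endpoints $R$ and $r_0:=R+\varsigma h_0$.

\begin{theorem}
\label{the:2}
For system (\ref{eq:range}) with either sign $\varsigma$, the following statements hold.

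1) For $n=2$, a safe value feedback with gain $K$ exists if and only if $\int_0^1K(s)\,\dd s=\infty$. Every feedback $\kappa=(\cos\xi,\sin\xi)$, with $\xi$ locally Lipschitz and $\xi(s)\to\infty$ as $s\to0$, is safe.

2) For $n=3$, a safe value feedback with gain $K$ exists if and only if $\int_0^1\ln K(s)\,\dd s=\infty$.

3) For $n\ge4$, no value feedback is safe. For every Borel $\kappa$ and every $h_0$ as above, some solution with $d=\theta$ goes from $h=h_0$ to $h=0$ in time at most
\begin{equation}
\label{eq:capture}
\frac{n-2}{n-3}\,r_+\ln\frac{r_+}{r_-}.
\end{equation}
\end{theorem}

Thus the heading $\ln(1/h)$ is safe in the plane. In three dimensions no polynomial gain is enough, and the gain $\exp(h^{-a})$, $a>0$, is attainable exactly when $a\ge1$.

For the negative statements, we take $r$ as the independent variable and slow the controlled agent slightly. Given $\kappa$, let $v(r)=\kappa(\varsigma(r-R))$ on $J\setminus\{R\}$. For $0<\lambda<1$, consider the equation on the unit sphere
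\begin{equation}
\label{eq:flow}
\frac{\dd\theta}{\dd r}=-\frac{\lambda\,\Pi_\theta v(r)}{r\,w_\lambda},\qquad w_\lambda:=1-\lambda\theta^Tv(r).
\end{equation}
Since $w_\lambda\ge1-\lambda$, the right side is measurable in $r$ and smooth in $\theta$, with derivatives bounded uniformly in $r$. Its flow $\Phi_r$, started at $r_-$, therefore consists of diffeomorphisms of the sphere. We will use
\begin{equation}
\label{eq:grad}
\|\lambda\Pi_\theta v\|^2\le1-(1-w_\lambda)^2=w_\lambda(2-w_\lambda).
\end{equation}

\begin{lemma}
\label{lem:3}
Along every solution of (\ref{eq:flow}), the Jacobian $\mathcal{J}_r$ of $\Phi_r$ satisfies
\begin{equation}
\label{eq:jac}
\ln\mathcal{J}_r\ge(n-3)\int_{r_-}^r\frac{\dd s}{s\,w_\lambda}-(n-2)\ln\frac{r}{r_-}.
\end{equation}
\end{lemma}
\begin{proof}
The vector field in (\ref{eq:flow}) is $r^{-1}\nabla_\theta\ln w_\lambda$, where $\nabla_\theta$ is the spherical gradient. Linear functions are eigenfunctions of the spherical Laplacian with eigenvalue $-(n-1)$. By (\ref{eq:grad}),
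\begin{align*}
\Delta_\theta\ln w_\lambda&=\frac{(n-1)(1-w_\lambda)}{w_\lambda}-\frac{\|\lambda\Pi_\theta v\|^2}{w_\lambda^2}\\
&\ge\frac{n-3}{w_\lambda}-(n-2).
\end{align*}
Liouville's formula gives (\ref{eq:jac}).
\end{proof}

\begin{lemma}
\label{lem:4}
Suppose that for every $\lambda\in(0,1)$, (\ref{eq:flow}) has a solution $\theta_\lambda$ with $\int_J\dd r/w_\lambda\le T_0$. Then (\ref{eq:range}), with $u=\kappa(h)$ and $d=\theta$, has a solution that goes from $h=h_0$ to $h=0$ in time at most $T_0$.
\end{lemma}
\begin{proof}
By (\ref{eq:grad}), $\int_J\|\theta_\lambda'\|^2\dd r\le2T_0/r_-^2$. Hence, along a sequence $\lambda\to1$, the functions $\theta_\lambda$ converge uniformly to an absolutely continuous $\theta$, and $\theta_\lambda'\to\theta'$ weakly in $L^2$. Let $w=1-\theta^Tv$. Fatou's lemma gives $\int_J\dd r/w\le T_0$, so $w>0$ almost everywhere. Wherever $w>0$, the right side of (\ref{eq:flow}) converges. Pointwise and weak limits agree, and so $\theta'=-\Pi_\theta v/(rw)$ almost everywhere.

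Define $t(r)=|\int_{r_0}^r\dd s/w(s)|$. This function is absolutely continuous and strictly monotone, and its inverse $r(t)$ is Lipschitz because $w\le2$. Since $t(\cdot)$ maps null sets to null sets, the chain rule gives $\dot r=-\varsigma w$ and $\dot\theta=\varsigma\Pi_\theta v/r$ for almost all $t$. The function $z=\varsigma r\theta$ is absolutely continuous in $t$, and
\[
\dot z=-w\theta+\Pi_\theta v=v-\theta .
\]
Thus $x_2(t)=\int_0^t\theta$ and $x_1=x_2+z$ form the required solution.
\end{proof}

We now prove Theorem \ref{the:2}.

\begin{proof}
1) Let $\kappa=(\cos\xi,\sin\xi)$, and suppose that $h$ first vanishes at a finite time $T$. After shifting the time origin, $r\ge R/2$ on $[0,T]$. Let $\vartheta(t)$ be a continuous polar angle of $\theta(t)$. By (\ref{eq:polar}), $|\dot\vartheta|\le4/R$.

We construct spirals that can be crossed in one direction only, that is, semipermeable curves in the sense of Isaacs \cite{Isaacs1965}. Fix $t_1<T$ and a compact interval $J_1\subset(0,\infty)\setminus\{R\}$ containing $r([0,t_1])$. Regard $\xi$ as a Lipschitz function of $r\in J_1$. Starting from $\psi=\varsigma\pi/2$ at the left end of $J_1$, solve
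\[
\psi'=\xi'+r^{-1}\cot\psi .
\]
The term $\xi'$ is bounded, while the cotangent blows up near the multiples of $\pi$ and points away from them. Hence the solution exists on $J_1$, and $\varsigma\sin\psi$ has a positive lower bound there. The function $\Theta=\xi-\psi$ is $C^1$, with $\Theta'=-r^{-1}\cot\psi$.

Set $e=\vartheta-\Theta(r)$, and let $q$ be the unit vector with polar angle $\vartheta+\psi$. This angle exceeds that of $u$ by $e$. By (\ref{eq:polar}),
\[
\dot e=\frac{q^T(u-d)}{r\varsigma\sin\psi}\ge-\frac{1-\cos e}{r\varsigma\sin\psi}.
\]
By scalar comparison, $e$ cannot descend through a multiple of $2\pi$, so $e(t_1)\ge e(0)-2\pi$. Since $\psi$ varies by less than $\pi$,
\[
\xi(h(t_1))-\xi(h(0))\le3\pi+4T/R .
\]
This bound does not depend on $t_1$, which contradicts $\xi(h(t_1))\to\infty$ as $t_1\to T$. If $\int_0^1K=\infty$, the choice $\xi(s)=\int_{\min\{s,1\}}^1K$ therefore gives a safe feedback with gain $K$.

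Conversely, let $\int_0^1K<\infty$. A feedback with gain $K$ then has a limit $u_*$ at $0$. Start with $\theta^Tu_*\le0$ and use $d=\theta$, so that $h$ is nonincreasing. If $h_0$ is small, (\ref{eq:polar}) gives $\theta^T\kappa(h)\le1/2$ as long as $t\le2h_0$ and $h>0$. Hence $h$ reaches zero by time $2h_0$.

2) Sufficiency is Proposition \ref{pro:1} with $k=2$ and $\alpha\equiv0$. For necessity, let $\kappa$ have gain $K$ with $\int_0^1\ln K<\infty$. Take $h_0=2^{-j_0}\le R/2$, where $j_0\ge1$ will be chosen large. Then $r_+/r_-\le2$. All constants below are independent of $\lambda$ and $j_0$.

Let $\omega$ be uniform on the sphere, and set $\theta_\lambda(r)=\Phi_r(\omega)$ and $\ell(r)=\|\theta_\lambda(r)-\lambda v(r)\|>0$. By Lemma \ref{lem:3}, $\mathcal{J}_r\ge1/2$. Thus $\theta_\lambda(r)$ has density at most $2$ with respect to the uniform distribution, and
\begin{equation}
\label{eq:cap}
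\Pr(\ell(r)\le b)\le Cb^2,\qquad b>0 .
\end{equation}
For $j\ge j_0$, let $J_j\subset J$ be the interval on which $h\in I_j$. Let $\rho_j=1/\bar K_j\le2^{-j-1}$, with $\bar K_j$ as in (\ref{eq:Kbar}). Almost everywhere on $J_j$, (\ref{eq:flow}) gives
\[
\ell\ell'=\frac{\|\lambda\Pi_{\theta_\lambda}v\|^2}{r\,w_\lambda}-\lambda(\theta_\lambda-\lambda v)^Tv'\ge-\bar K_j\ell .
\]
Let $A_j$ be the event that $\ell(r_*)<\rho_j$ for some $r_*\in J_j$. Since $\ell'\ge-\bar K_j$, on this event $\ell\le2\rho_j$ throughout $[r_*-\rho_j^2,r_*]\cap J_j$. Hence $\ell\le2\rho_j$ either at the left end of $J_j$, or on a subset of $J_j$ of measure at least $\rho_j^2$. By (\ref{eq:cap}), Fubini's theorem and Markov's inequality,
\[
\Pr(A_j)\le C\rho_j^2+C|I_j|\le C2^{-j}.
\]
Choose $j_0$ so that $A=\bigcup_{j\ge j_0}A_j$ has probability at most $1/2$. Since $w_\lambda\ge\ell^2/2$, outside $A$ we have
\[
\int_J\frac{\dd r}{w_\lambda}\le Z:=\sum_{j\ge j_0}\int_{J_j}\frac{4\,\dd r}{\rho_j^2+\ell(r)^2}.
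\]
Lemma \ref{lem:1} and (\ref{eq:cap}) give
\[
\E Z\le T_1:=C\textstyle\sum_{j\ge1}|I_j|\ln(2+\bar K_j^2).
\]
This sum is finite because $K$ is monotone and $\int_0^1\ln K<\infty$. As $\Pr(Z>3T_1)\le1/3$, for each $\lambda$ there is an $\omega$ outside $A$ with $Z\le3T_1$. By Lemma \ref{lem:4}, $\kappa$ is not safe.

3) Let $\omega$ again be uniform. Since $\Phi_{r_+}$ is a diffeomorphism of the sphere, $\E\mathcal{J}_{r_+}=1$. Jensen's inequality gives $\E\ln\mathcal{J}_{r_+}\le0$. By (\ref{eq:jac}), $\E\int_J\dd r/w_\lambda$ is at most the number (\ref{eq:capture}). For each $\lambda$, some solution of (\ref{eq:flow}) therefore satisfies the same bound, and Lemma \ref{lem:4} completes the proof.
\end{proof}

\begin{remark}
For $n\ge3$, the failure is not merely a contact with the boundary. Suppose that the agent applies some input $\kappa(0)$ when $h=0$. By (\ref{eq:jac}), the density of $\theta_\lambda(R)$ is bounded uniformly in $\lambda$. In parts 2) and 3), we may therefore also discard the event $\|\theta_\lambda(R)-\kappa(0)\|<b$, whose probability is below $1/10$ for small $b>0$. This at most doubles the time bound. The resulting solution arrives with $\theta\ne\kappa(0)$. Under $d=\theta$, the value of $h$ can then neither increase nor remain zero, so the solution has no continuation in $\mathcal{C}$.
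\end{remark}

\section{CONCLUSION}
\label{sec:5}
This paper determined when a memoryless time-invariant function of one common barrier value can enforce safety for all control-affine systems satisfying a robust CBF inequality, for input sets that are products of polytopes and balls. The answer is an integral test in the comparison function, the gain and the curved dimension. For two equally fast single integrators in $\mathbb{R}^n$, $n\ge2$, such a function of the range suffices exactly when $n\le3$, and for $n=3$ its gain cannot be polynomially bounded. The positive results assume exact, undelayed measurements. Measurement noise and several heterogeneous CBFs are not covered.

\end{document}
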